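# The Exact Stability Threshold of On-Policy Imitation Learning Under Random Alignment

Claude

*Autonomous unpublished manuscript*

***Abstract*—On-policy imitation learning is known to be stable when a worst-case sensitivity $\lambda$ is below one, and to be intractable on some problems when it is above one. Neither fact says what happens on a typical problem with $\lambda>1$. We take any smooth, strongly convex problem on the $d$-dimensional unit ball whose minimizers are stationary points, and rotate its distribution-generating parameter at random relative to its evaluation parameter. This preserves $\lambda$. In the infinite sample case, we find a closed formula for the smallest distance to the current optimum that any algorithm can reach in $o(d)$ iterations. A model-free algorithm attains it to any fixed accuracy in a number of iterations independent of $d$. The formula gives the optimal average dynamic regret exactly for isotropic quadratic losses, and up to the condition number in general. It also yields a necessary and sufficient condition for stability as $d\to\infty$: unless the zero policy is already stable, a mean-square sensitivity must be at most one at some self-consistent parameter norm. This condition can hold for arbitrarily large $\lambda$.**

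## I. Introduction

On-policy imitation learning algorithms such as DAGGER [20] train on the states that the learner visits, so each update changes the next loss. Lee, Laskey, Tanwani and Goldberg [12] call an algorithm stable if its policies become optimal on their own distributions. They measure this by dynamic regret and ask which conditions stability requires.

The standard answers use a constant $\lambda$ that bounds how fast the optimal parameter can move relative to the policy. If $\lambda<1$, then follow-the-leader [4], online gradient descent [5] and repeated retraining [18] converge. Slightly above one, finding a stable policy is PPAD-hard and can take exponentially many iterations [1, 6, 10]. The known general remedies change the goal, either by regularizing the loss [4, 13] or by accepting a mixture of policies [8, 9].

The hardness results concern specially constructed problems. They do not tell us which other problems with $\lambda>1$ can be stabilized, or how much regret is unavoidable on the rest.

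Our starting point is a symmetry of the framework of [12]. Its loss has two arguments: one generates the distribution and the other is evaluated. Its assumptions are unchanged if one argument is rotated against the other. Each problem therefore belongs to a family of problems with identical constants, and we determine what can be achieved on a typical member of every such family. We count up to $o(d)$ iterations, the regime in which a policy has many more parameters than there are rounds of data collection.

The closest mathematical work comes from statistical physics.

- Mean-square gain one marks the onset of chaos in random recurrent networks [22]. A condition of the same kind governs Bolthausen's iteration [2]. These results concern particular dynamics.
- The functional $A$ in our formula has the same form as the algorithmic threshold for spherical spin glasses [21, 23]. Our algorithm adapts the orthogonal increments of [7, 15, 23].
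- Huang and Sellke [11] prove matching spin glass bounds for algorithms that are Lipschitz in the Gaussian disorder. Montanari and Subag [16] study random equations whose derivatives are available.

In our setting the nonlinearity is an arbitrary deterministic Lipschitz map, which need not be a gradient. The lower bound places no restriction on how the learner processes its observations.

We make three contributions, all under random alignment.

1) We determine the optimal tracking error, with a lower bound for every learner and a matching algorithm (Theorem 5.4).

2) We derive a necessary and sufficient condition for vanishing average dynamic regret (Corollary 5.5).

3) For isotropic quadratic losses, we show that follow-the-leader and online gradient descent, rescaled to the self-consistent norm, are stable whenever the condition holds strictly (Theorem 5.10).

## II. Preliminaries

Let $\Theta$ be the Euclidean unit ball of $\mathbb R^d$. Following [12], let $J(\tau,\pi)$ be the loss of a policy $\pi$ against the expert along a trajectory $\tau$, and put

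$$f(x,\theta):=\mathbb E_{p(\tau;\pi_x)}J(\tau,\pi_\theta),\qquad B(x):=\arg\min_{\theta\in\Theta}f(x,\theta).$$

Here $x$ generates the distribution and $\theta$ is evaluated. We assume that $f$ is $\alpha$-strongly convex and $\gamma$-smooth in $\theta$, and that its gradient is $\beta$-Lipschitz in $x$. Formal statements are in Section V. They imply that $B$ is Lipschitz with constant $\lambda:=\beta/\alpha$.

We fix a $\lambda$-Lipschitz extension $B:\mathbb R^d\to\Theta$, for example by first projecting onto $\Theta$. We write $\Lambda:=\max(1,\lambda)$. The letters $C,c$ denote positive absolute constants that may change between occurrences.

**Random alignment.** An orthogonal matrix $U$ is drawn once from the Haar measure. At iteration $n$ the learner rolls out $\theta_n\in\Theta$ and observes the function

$$f_n(\theta):=f(U\theta_n,\theta).$$

Its minimizer is $\theta_n^*=F(\theta_n)$, where $F(\theta):=B(U\theta)$. By Brouwer's theorem, $F$ has a fixed point for every $U$. A stable policy thus always exists, and the question is whether it can be reached.

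The model arises, for instance, when $\theta$ is a control setpoint and the plant receives it through an unknown orthogonal actuator map. Every Lipschitz $B$ occurs this way. Let the second state be $s_2=U\theta$, let the expert's control there be $B(s_2)$, and charge squared loss at that step only.

A *learner* is any measurable, possibly randomized rule for choosing $\theta_n$ from past observations. For the lower bound we also let it know $f$ in advance and observe $U\theta_n$. Our algorithms use only the vectors $\theta_n^*$. Probabilities are over $U$ and the learner's randomness.

## III. Algorithms

### A. Rescaled Follow-The-Leader and Online Gradient Descent

Fix $q\in(0,1]$ and stepsizes $\eta_n\in[0,1]$ with $\eta_1=1$. Draw $\theta_1$ uniformly from the sphere of radius $\sqrt q$, set $w_1=0$, and update

$$w_{n+1}=(1-\eta_n)w_n+\eta_n\theta_n^*,\qquad \theta_{n+1}=\sqrt q\,\frac{w_{n+1}}{\|w_{n+1}\|}.\tag{1}$$

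If $w_{n+1}=0$, keep the previous policy.

When $\alpha=\gamma$, the losses are isotropic quadratics. In that case $w_n$ is the follow-the-leader iterate if $\eta_n=1/n$, and in general it is the online gradient descent iterate with stepsize $\eta_n/\alpha$. The only modification is the rescaling before each rollout.

### B. Incremental Retraining

This algorithm builds a policy from orthogonal pieces and never revises a piece. Its inputs are levels $0=t_0<\dots<t_L=q$, a shift vector $b$, and an integer $S$. Start from $m_0=0$ and do the following for $k=0,\dots,L$.

1) Choose orthonormal vectors $\phi_{k,1},\dots,\phi_{k,S}$ orthogonal to $m_k$ and to all earlier vectors $\phi$. Roll out the policies $m_k+\sqrt{q-t_k}\,\phi_{k,j}$ and set
$$M_k:=b+\frac1S\sum_{j=1}^S F\big(m_k+\sqrt{q-t_k}\,\phi_{k,j}\big).$$

2) If $k<L$, let $v_{k+1}$ be the normalized component of $M_k$ orthogonal to $v_1,\dots,v_k$. If this component is zero, use any unit vector orthogonal to them. Set
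$$m_{k+1}:=m_k+\sqrt{t_{k+1}-t_k}\,v_{k+1}.$$

From then on, play $m_L$. By construction $\langle m_k,m_l\rangle=t_{\min(k,l)}$, and every policy rolled out has squared norm $q$. Section V-B shows how to choose the inputs from preliminary rollouts.

## IV. Dynamic Regret

The dynamic regret is $R_D:=\sum_{n=1}^N\big(f_n(\theta_n)-f_n(\theta_n^*)\big)$. Under our assumptions,

$$\frac\alpha2\|\theta_n-\theta_n^*\|^2\le f_n(\theta_n)-f_n(\theta_n^*)\le\frac\gamma2\|\theta_n-\theta_n^*\|^2.\tag{2}$$

We call $\|\theta_n-\theta_n^*\|^2$ the *tracking error*. We now define the quantity that will turn out to be its optimal value.

Let $W$ be a $d\times d$ matrix of independent $\mathcal N(0,1/d)$ entries, and set

$$K(\theta,\theta'):=\mathbb E\langle B(W\theta),B(W\theta')\rangle.$$

The kernel $K$ is $\lambda$-Lipschitz in each argument and depends only on the Gram matrix of the pair. When $\|\theta\|^2=\|\theta'\|^2=q$ and $\langle\theta,\theta'\rangle=t$, we write it as $\xi_q(t)$. We call $\xi$ the *profile* of the problem.

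For $q>0$, the Hermite expansion of $B$ gives $\xi_q(t)=\sum_{j\ge0}b_j(t/q)^j$ with all $b_j\ge0$. It also gives, for $X\sim\mathcal N(0,qI/d)$,

$$\xi_q(q)=\mathbb E\|B(X)\|^2,\qquad \chi_q:=\xi_q'(q)=\frac1d\,\mathbb E\|DB(X)\|_{\mathrm F}^2\le\lambda^2.$$

Hence $\xi_q$ is $C^1$ and $\chi_q$-Lipschitz on $[-q,q]$. On $[0,q]$ it is nonnegative, nondecreasing and convex. Note that $\chi_q$ averages the squared singular values of the Jacobian, whereas $\lambda$ bounds the largest singular value everywhere.

For any nonnegative, nondecreasing, convex $C^1$ function $\xi$ on $[0,q]$, define

$$a_\xi^2:=\inf_{0<t\le q}\frac{\xi(t)}t,\qquad s_\xi(t):=\max\{a_\xi^2,\xi'(t)\},\qquad A(\xi):=\int_0^q\sqrt{s_\xi(t)}\,dt.$$

Finally, let $\Delta_0:=\xi_0(0)=\|B(0)\|^2$ and

$$\boxed{\ \Delta_q:=\int_0^q\Big(1-\sqrt{s_{\xi_q}(t)}\Big)^2dt\quad(q>0),\qquad \Delta:=\min_{0\le q\le1}\Delta_q.\ }\tag{3}$$

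Lemma 5.6 shows that the minimum is attained.

## V. Guarantees

Gradients are taken in the evaluation parameter. The following assumptions are in force throughout, for all $x,x',\theta\in\Theta$.

*Assumption 5.1 (Strong Convexity):* $f(x,\cdot)$ is $\alpha$-strongly convex.

*Assumption 5.2 (Smoothness and Stationarity):* $\nabla f(x,\cdot)$ is $\gamma$-Lipschitz, and $\nabla f(x,B(x))=0$.

*Assumption 5.3 (Dynamics Regularity):* $\|\nabla f(x,\theta)-\nabla f(x',\theta)\|\le\beta\|x-x'\|$.

Stationarity is also used in the proofs of [12]. The assumptions give (2). As in Lemma 5.4 of [12], they also give

$$\alpha\|B(x)-B(x')\|\le\|\nabla f(x,B(x'))\|\le\beta\|x-x'\|.$$

Our main result is the following.

*Theorem 5.4:* There is an absolute constant $C$ such that, for every $\varepsilon\in(0,1)$ and $P:=(2\Lambda/\varepsilon)^C$, the following hold under random alignment.

(a) For every learner, with probability at least $1-e^{-d/P}$,
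$$\|\theta_n-\theta_n^*\|^2\ge\Delta-\varepsilon\qquad\text{for all }n\le d/P.$$

(b) Let $d\ge P$. Incremental retraining, with inputs chosen from $\lambda$, $\varepsilon$ and its own rollouts, satisfies with probability at least $1-e^{-d/P}$
$$\|\theta_n-\theta_n^*\|^2\le\Delta+\varepsilon\qquad\text{for all }n\ge P.$$

*Corollary 5.5:* Consider randomly aligned problems with $d\to\infty$ and fixed $\alpha,\beta,\gamma$. Suppose their profiles converge pointwise, as they always do along a subsequence. Compute $\Delta$ and $\chi_q=\xi_q'(q)$ from the limiting profile, and let $N\to\infty$ with $N=o(d)$.

For every learner, $R_D/N\ge\alpha\Delta/2-o(1)$ with probability tending to one. Incremental retraining achieves $R_D/N\le\gamma\Delta/2+o(1)$ with probability tending to one. In particular, some learner achieves $R_D/N\to0$ in probability if and only if

$$\xi_0(0)=0,\qquad\text{or}\qquad \xi_q(q)=q\ \text{ and }\ \chi_q\le1\ \text{ for some }q\in(0,1].\tag{4}$$

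The equation $\xi_q(q)=q$ says that a policy of squared norm $q$ typically has an optimum of the same norm. We call such a norm *self-consistent*.

Both parts of the theorem rest on two lemmas. The first identifies $A$ as the value of a budget problem.

*Lemma 5.6:* Let $0<q\le1$, and let $\xi$ be nonnegative, nondecreasing, convex and $C^1$ on $[0,q]$. Write $a=a_\xi$ and $s=s_\xi$.

(i) There is $q_1\in[0,q]$ such that $s=a^2$ on $[0,q_1]$ and $s=\xi'$ on $(q_1,q]$. Moreover $\int_0^t s\le\xi(t)$, with equality for $t\ge q_1$.

(ii) If $\nu>0$ and $\int_0^t h^2\le\xi(t)+\nu$ for all $t\in[0,q]$, then $\int_0^q h\le A(\xi)+\sqrt\nu$.

(iii) For a profile, $\Delta_q=q+\xi_q(q)-2A(\xi_q)$. The map $q\mapsto\Delta_q$ is continuous on $[0,1]$, and $\Delta=0$ if and only if (4) holds.

*Proof:* (i) If $\xi(0)=0$, convexity gives $a^2=\xi'(0)$, and we take $q_1=0$. Otherwise let $q_1$ minimize $\xi(t)/t$. Then $\xi(q_1)=a^2q_1$ and $\xi'(q_1)\le a^2$, with equality if $q_1<q$. The claims follow because $\xi'$ is nondecreasing and $a^2t\le\xi(t)$.

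(ii) The weight $\mu:=(s+\nu)^{-1/2}$ is continuous, nonincreasing, and constant on $[0,q_1]$. By (i), $g(t):=\int_0^t(h^2-s)$ is at most $\nu$ on $[q_1,q]$. Integration by parts gives

$$\int_0^q\mu\,(h^2-s)=\mu(q)g(q)+\int_{q_1}^q g\,d(-\mu)\le\nu\mu(0)\le\sqrt\nu.$$

Now integrate $2h\le1/\mu+\mu h^2$, using $1/\mu\le\sqrt s+\sqrt\nu$ and $\mu s\le\sqrt s$.

(iii) The identity follows from (3) and $\int_0^q s=\xi(q)$. For two functions $\xi,\tilde\xi$ on the same interval, applying (ii) to $h=\sqrt{s_{\tilde\xi}}$ and then exchanging roles gives

$$|A(\xi)-A(\tilde\xi)|\le\|\xi-\tilde\xi\|_\infty^{1/2}.\tag{5}$$

A change of variables gives $A(\xi_q)=\sqrt q\,A\big(\rho\mapsto\xi_q(q\rho)\big)$, where $\rho\in[0,1]$. Since $\xi_q(q\rho)$ is $2\lambda$-Lipschitz in $\sqrt q$, continuity follows, including at $q=0$.

For $q>0$, we have $\Delta_q=0$ exactly when $s_{\xi_q}\equiv1$. This implies $\xi_q(q)=q$ and $\chi_q\le1$. Conversely, these two conditions give $\xi_q(t)\ge t$ by convexity. Then $a_{\xi_q}=1$ and $s_{\xi_q}\equiv1$. ∎

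The second lemma describes the part of the space that a learner explores. Apply Gram–Schmidt to $\theta_1,\theta_2,\dots$ to obtain orthonormal vectors $e_1,e_2,\dots$. If $\theta_n$ lies in the span of the earlier vectors, choose $e_n$ orthogonal to them by a fixed rule. Let $\Pi_k$ be the projection onto $E_k:=\operatorname{span}(e_1,\dots,e_k)$, with $\Pi_0=0$.

*Lemma 5.7:* There is an absolute constant $C$ with the following property. Let $\nu\in(0,1)$, $Q:=(2\Lambda/\nu)^C$ and $1\le N\le d/Q$. For every learner, with probability at least $1-e^{-d/Q}$, all $\theta,\theta'\in\Theta\cap E_N$ and all $1\le k\le N$ satisfy

$$|\langle F(\theta),F(\theta')\rangle-K(\theta,\theta')|\le\nu,\tag{6}$$

$$\|\Pi_kF(\theta)\|^2\le\xi_{\|\theta\|^2}\big(\|\Pi_{k-1}\theta\|^2\big)+\nu.\tag{7}$$

Inequality (6) is a concentration statement in the style of Milman [14]. Inequality (7) drives the lower bound. The first $k$ directions were chosen using only $k-1$ observations, and this limits how much of $F(\theta)$ they can contain.

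*Proof:* Condition on the learner's randomness and put $z_n:=Ue_n$. Then $e_n$ is a function of $z_1,\dots,z_{n-1}$.

We use the usual conditioning argument for Haar matrices (see, e.g., [19]). Suppose that, given $z_1,\dots,z_{n-1}$, the matrix $U$ is uniform subject to $Ue_j=z_j$ for $j<n$. Since $e_n$ is already determined, $z_n$ is uniform on the unit sphere orthogonal to the earlier $z_j$, and the supposition passes to $n+1$. By induction, $Z=(z_1,\dots,z_N)$ is a uniformly random orthonormal frame. For $\theta=\sum_jx_je_j$ we have $F(\theta)=B(Zx)$, so the event in the lemma depends only on $Z$.

We may therefore realize $Z$ by the Gram–Schmidt factorization $\Gamma=ZR$ of a $d\times N$ matrix $\Gamma$ with independent $\mathcal N(0,1/d)$ entries. Then $\Pi_k$ depends only on the first $k-1$ columns of $\Gamma$.

Put $\omega:=\nu/(9\Lambda)$. By Bartlett's decomposition [17], the entries of $R$ above the diagonal are independent $\mathcal N(0,1/d)$, and $dR_{ii}^2$ is chi-squared with $d-i+1$ degrees of freedom. Apply a net argument to the former and the chi-squared tail bound to the latter. For $N\le c\omega^2d$, this gives

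$$\|\Gamma-Z\|_{\rm op}=\|R-I\|_{\rm op}\le\omega$$

except with probability $C^Ne^{-c\omega^2d}$.

We need two standard facts [3] about an $\ell$-Lipschitz function of independent $\mathcal N(0,1/d)$ variables. Its variance is at most $\ell^2/d$, and it exceeds its mean by $\omega$ with probability at most $e^{-d\omega^2/(2\ell^2)}$.

Fix $x,x'$ in the unit ball of $\mathbb R^N$. The function $\langle B(\Gamma x),B(\Gamma x')\rangle$ is $2\lambda$-Lipschitz in $\Gamma$, and its mean is the corresponding value of $K$. It is within $\omega$ of that mean except with probability $2e^{-d\omega^2/(8\Lambda^2)}$.

Next fix $k$. Let $\mathbb E_k$ denote expectation given the first $k-1$ columns, and set $Y:=\mathbb E_kB(\Gamma x)$. The variance bound, applied to each of the $k$ coordinates $\langle e_j,B(\Gamma x)\rangle$, gives

$$\mathbb E_k\|\Pi_kB(\Gamma x)\|^2\le\|Y\|^2+k\lambda^2/d.$$

Taking two independent copies of the remaining columns shows that

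$$\mathbb E\|Y\|^2=\xi_{\|x\|^2}\Big(\sum_{j<k}x_j^2\Big).$$

The function $\|\Pi_kB(\Gamma x)\|^2$ is $2\lambda$-Lipschitz in columns $k,\dots,N$. The function $\|Y\|^2$ is $2\lambda$-Lipschitz in the earlier columns. Hence, except with probability $2e^{-d\omega^2/(8\Lambda^2)}$,

$$\|\Pi_kB(\Gamma x)\|^2\le\mathbb E\|Y\|^2+2\omega+N\lambda^2/d.$$

Take a union bound over $k$ and over all pairs in an $\omega$-net of the unit ball of size at most $(3/\omega)^N$. Replacing $\Gamma$ by $Z$ costs at most $2\lambda\omega$. Passing from the net to the whole ball costs at most $4\lambda\omega$, using that $\mathbb E\|Y\|^2$ is $2\lambda$-Lipschitz in $x$. For $C$ large we have $N\lambda^2/d\le\omega$, so the total error is at most $9\Lambda\omega=\nu$. The failure probability is at most

$$4N(3/\omega)^{2N}e^{-d\omega^2/(8\Lambda^2)}+C^Ne^{-c\omega^2d}.$$

This is at most $e^{-d/Q}$ once the exponent in $Q$ is large enough. ∎

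### A. Arbitrary Learners

*Proof of Theorem 5.4(a):* Work on the event of Lemma 5.7 with $\nu=\varepsilon^2/9$. We prove the bound for every $\theta\in\Theta\cap E_N$. At $\theta=0$ the tracking error is $\Delta_0$, so assume $q:=\|\theta\|^2>0$. Put

$$x_k:=\langle e_k,\theta\rangle,\qquad y_k:=\langle e_k,F(\theta)\rangle,\qquad t_k:=\sum_{j\le k}x_j^2.$$

Define $h:=y_k/x_k$ on each nonempty interval $(t_{k-1},t_k]$. Then $\int_0^qh=\sum_kx_ky_k=\langle\theta,F(\theta)\rangle$. For $t\in(t_{k-1},t_k]$, inequality (7) gives

$$\int_0^th^2\le\sum_{j\le k}y_j^2\le\xi_q(t_{k-1})+\nu\le\xi_q(t)+\nu.$$

By Lemma 5.6(ii), $\langle\theta,F(\theta)\rangle\le A(\xi_q)+\sqrt\nu$. By (6), $\|F(\theta)\|^2\ge\xi_q(q)-\nu$. Therefore

$$\|\theta-F(\theta)\|^2\ge q+\xi_q(q)-2A(\xi_q)-3\sqrt\nu=\Delta_q-\varepsilon\ge\Delta-\varepsilon.\qquad∎$$

### B. Incremental Retraining

It is enough to reach error $\Delta+C\Lambda\varepsilon$ for $\varepsilon<1/2$, since $\varepsilon$ can then be rescaled. The learner first rolls out $0$ and observes $B(0)$. If $\|B(0)\|^2\le\varepsilon$, it stays there. Assume otherwise, and set

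$$L_0:=\lceil1/\varepsilon\rceil,\qquad p:=\varepsilon^3/L_0,\qquad\nu:=c\,(\varepsilon p/L_0)^2,\qquad S:=\lceil\Lambda^4/\nu^2\rceil,$$

where $c$ is sufficiently small.

A *schedule* consists of levels $0=t_0<\dots<t_L=q\le1$ with $L\le L_0$, together with a sign $\sigma$. Its shift is $b:=\sigma\varepsilon B(0)$. Taking any $\theta$ with $\|\theta\|^2=q$, define the shifted profile

$$\zeta(t):=\xi_q(t)+2\sigma\varepsilon K(\theta,0)+\varepsilon^2\|B(0)\|^2.$$

The *increments* of the schedule are $p_1:=\zeta(0)$ and $p_k:=\zeta(t_{k-1})-\zeta(t_{k-2})$ for $2\le k\le L$. Its *value* is

$$\mathrm{Val}:=q+\xi_q(q)-2\sum_{k=1}^L\sqrt{(t_k-t_{k-1})\,p_k}.$$

*Lemma 5.8:* Some schedule has all $p_k\ge p$ and $\mathrm{Val}\le\Delta+C\Lambda\varepsilon$.

*Proof:* Choose $q>0$ with $\Delta_q\le\Delta+\varepsilon$. Choose $\sigma$ so that the constant $\zeta-\xi_q$ is at least $\varepsilon^3$. Let $a,s,q_1$ be as in Lemma 5.6 for $\zeta$, and extend $s$ by $a^2$ to negative arguments. Then $a^2\ge\varepsilon^3/q$ and $A(\zeta)\ge A(\xi_q)$.

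Put $\delta:=q/L_0$ and

$$\psi(t):=\begin{cases}\delta+\zeta(t)/a^2,&t\le q_1,\\ \delta+t,&t\ge q_1.\end{cases}$$

This function is continuous, has derivative $\zeta'/s$ almost everywhere, and satisfies

$$t+\delta\le\psi(t)\le\max(t,q_1)+\delta.\tag{8}$$

Set $t_k:=\min(\psi(t_{k-1}),q)$ until $q$ is reached. By (8), this takes at most $L_0$ steps.

For $2\le k\le L$, we have $t_{k-1}=\psi(t_{k-2})$, and so

$$\max(\delta,t_k-t_{k-1})\le\psi(t_{k-1})-\psi(t_{k-2})=\int_{t_{k-2}}^{t_{k-1}}\frac{\zeta'}s\le\frac{p_k}{s(t_{k-2})}.\tag{9}$$

In particular, $p_k\ge a^2\delta\ge p$. For the first step, $p_1\ge\varepsilon^3\ge p$ and $p_1\ge a^2(t_1-\delta)$. The latter gives $\sqrt{t_1p_1}\ge a(t_1-\delta)$.

By (8), $t_1\le q_1+\delta$ and $t_k\le\max(t_{k-2},q_1)+2\delta$. The function $s$ is nondecreasing and is constant up to $q_1$. Hence $s(t-2\delta)=a^2$ for $t\le t_1$, and $s(t-2\delta)\le s(t_{k-2})$ for $t\le t_k$. Combining this with (9),

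$$\sum_k\sqrt{(t_k-t_{k-1})p_k}\ge\int_0^q\sqrt{s(t-2\delta)}\,dt-a\delta\ge A(\zeta)-3\delta\sqrt{s(q)}.$$

Finally, $s(q)\le\max(\zeta(q)/q,\lambda^2)$ and $\zeta(q)\le4$, so $\delta\sqrt{s(q)}\le2\Lambda\varepsilon$. Lemma 5.6(iii) completes the proof. ∎

*Lemma 5.9:* Suppose (6) holds for all policies rolled out. If a schedule has all $p_k\ge p/4$, then its output satisfies $\|m_L-F(m_L)\|^2\le\mathrm{Val}+C\varepsilon$.

*Proof:* For rolled-out policies $\theta,\theta'$ of squared norm $q$, inequality (6) shows that $\langle F(\theta)+b,F(\theta')+b\rangle$ is within $2\nu$ of $\zeta(\langle\theta,\theta'\rangle)$.

By Bessel's inequality, the average of $|\langle\phi_{k,j},m_l\rangle|$ over $j$ is at most $S^{-1/2}$. So the inner products between policies from stages $k$ and $l$ differ from $\langle m_k,m_l\rangle$ by at most $3S^{-1/2}$ on average. Since $\zeta$ is $\lambda^2$-Lipschitz,

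$$|\langle M_k,M_l\rangle-\zeta(t_{\min(k,l)})|\le5\nu.\tag{10}$$

Let $u_1:=M_0$ and $u_k:=M_{k-1}-M_{k-2}$. By (10), the Gram matrix of $u_1,\dots,u_L$ is entrywise within $20\nu$ of $\operatorname{diag}(p_k)$, and $\langle u_k,M_L\rangle\ge p_k-10\nu$.

Since $20L\nu\le p/8$, the least eigenvalue of this Gram matrix is at least $p/8$. The $u_k$ are thus linearly independent, and the $v_k$ are their Gram–Schmidt vectors. The projection of $u_k$ onto the span of its predecessors has squared norm at most $L(20\nu)^2/(p/8)\le20\nu$. Using $\|M_L\|\le2$, we obtain

$$\langle v_k,M_L\rangle\ge\frac{p_k-10\nu-2\sqrt{20\nu}}{\sqrt{p_k+20\nu}}\ge\sqrt{p_k}-C\sqrt{\nu/p}.$$

The numerator is positive by the choice of $\nu$. Now $M_L=F(m_L)+b$ and $\|b\|\le\varepsilon$, so

$$\langle m_L,F(m_L)\rangle\ge\sum_k\sqrt{(t_k-t_{k-1})p_k}-C\varepsilon.$$

The claim follows from $\|m_L\|^2=q$ and $\|F(m_L)\|^2\le\xi_q(q)+\nu$. ∎

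*Proof of Theorem 5.4(b):* The learner rolls out a $(\nu/\Lambda)$-net of the unit disc in a fixed plane, which takes $O(\Lambda^2/\nu^2)$ iterations. Every Gram matrix of two points of $\Theta$ occurs in this disc. On the event (6), the observed inner products therefore determine $K$ everywhere to within $3\nu$. They determine every increment to within $C\nu$, and every value to within $CL_0\sqrt\nu\le\varepsilon$.

Among schedules whose estimated increments are all at least $p/2$, the learner picks one whose estimated value is within $\varepsilon$ of the infimum. If there is none, it plays $0$.

On the event (6), the schedule of Lemma 5.8 is eligible. The chosen schedule therefore has true increments at least $p/4$ and true value at most $\Delta+C\Lambda\varepsilon$. Lemma 5.9 gives the required error.

The whole procedure uses $O(\Lambda^2/\nu^2+L_0S)$ iterations, which is polynomial in $\Lambda/\varepsilon$. If the exponent in $P$ is large enough, this number is at most $P$, and Lemma 5.7 applies whenever $d\ge P$. The policy does not change afterward. ∎

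*Proof of Corollary 5.5:* The functions $\xi_q(q\rho)$ are bounded and uniformly Lipschitz in $(\sqrt q,\rho)$. So convergent subsequences exist, and pointwise convergence is uniform.

Since $\sum_jjb_j\le\lambda^2$, the Hermite series have uniformly small tails. The limit is thus again a power series with nonnegative coefficients and finite derivative at $q$, and Lemma 5.6 applies to it. By (5), the values of $\Delta$ converge to that of the limit.

Apply Theorem 5.4 with $\varepsilon\to0$ so slowly that $P=o(N)$ and $NP\le d$. The first $P$ iterations contribute at most $2\gamma P$ to the regret. Inequality (2) gives both bounds, and Lemma 5.6(iii) gives (4). ∎

### C. Follow-The-Leader and Online Gradient Descent

Strictly inside the stable region, simple averaging is enough.

*Theorem 5.10:* In the setting of Corollary 5.5, suppose $\xi_q(q)=q>0$ and $\chi:=\chi_q<1$. With probability tending to one, the iteration (1) satisfies, uniformly for $n\le N$,

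$$\|\theta_n-\theta_n^*\|^2\le8q\prod_{k<n}\big(1-(1-\chi)\eta_k\big)+o(1).$$

For $\eta_k=1/k$, the product is at most $n^{-(1-\chi)}$. For a constant positive stepsize after the first step, it decays geometrically. In both cases $R_D/N\to0$ in probability.

*Proof:* For the analysis, precede the run by $\lceil\log d\rceil$ rollouts of the iteration $\theta\mapsto\sqrt q\,F(\theta)/\|F(\theta)\|$, from a deterministic start of norm $\sqrt q$. Call the last of these policies $\bar\theta$.

The combined run has $o(d)$ iterations, so (6) holds with $\nu=o(1)$ with probability tending to one. Any two of its policies then satisfy $\|F(\theta)\|^2=q+o(1)$ and

$$\|F(\theta)-F(\theta')\|^2=2q-2\xi_q(\langle\theta,\theta'\rangle)+o(1)\le\chi\|\theta-\theta'\|^2+o(1).\tag{11}$$

Applying (11) to consecutive preliminary policies gives $\|F(\bar\theta)-\bar\theta\|=o(1)$. It follows that

$$\langle\theta_n^*,\bar\theta\rangle\ge(1-\chi)q+\chi\langle\theta_n,\bar\theta\rangle-o(1).\tag{12}$$

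Since $\theta_1$ is uniform and independent of $\bar\theta$, we have $\langle\theta_1,\bar\theta\rangle=o(1)$ with probability tending to one. Put $r_n:=\langle w_n,\bar\theta\rangle$, so that $r_1=0$. Induction with (12) shows that $r_n>0$ for $n\ge2$. Because $\|w_n\|\le\sqrt q+o(1)$, we get $\langle\theta_n,\bar\theta\rangle\ge r_n-o(1)$ for all $n$. Hence

$$q-r_{n+1}\le\big(1-(1-\chi)\eta_n\big)(q-r_n)+\eta_n\,o(1).$$

Unrolling this recursion gives $\|\theta_n-\bar\theta\|^2\le2q\prod_{k<n}(1-(1-\chi)\eta_k)+o(1)$. By (11), $\|\theta_n-\theta_n^*\|\le2\|\theta_n-\bar\theta\|+o(1)$. ∎

### D. A Solvable Example

Fix $\kappa>0$ and an integer $M\ge2$, and let $d=Mm$. Take $f(x,\theta)=\frac12\|\theta-B(x)\|^2$ with

$$B(x)=m^{-1/2}\big(\cos(\kappa\sqrt d\,x_i),\ \sin(\kappa\sqrt d\,x_i)\big)_{i\le m},$$

padded with zeros. Then $\lambda=\kappa\sqrt M$, while

$$K(\theta,\theta')=e^{-\kappa^2\|\theta-\theta'\|^2/2},\qquad\xi_q(t)=e^{-\kappa^2(q-t)},\qquad\chi_q=\kappa^2.$$

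The self-consistent norm is $1$. Stability in $o(d)$ iterations is therefore attainable exactly when $\kappa\le1$, however large $\lambda$ is.

For $\kappa<1$, the bound in (11) holds for policies of any norms, so no rescaling is needed. The unscaled iteration satisfies

$$\|\theta_{n+1}-\bar\theta\|\le\big(1-(1-\kappa)\eta_n\big)\|\theta_n-\bar\theta\|+\eta_n\,o(1).$$

Ordinary follow-the-leader thus has tracking error $O(n^{-2(1-\kappa)})+o(1)$. This is the rate of [4, 12] with $\kappa$ in place of $\lambda$.

For $\kappa>1$, we have $\Delta_q=(1-\sqrt q)^2$ when $q\le\kappa^{-2}$. For larger $q$ we have $q_1=\kappa^{-2}$ and

$$\Delta_q=1+q-\frac2\kappa\Big(2-e^{(1-\kappa^2q)/2}\Big).$$

The minimum is at $q=(1+2\ln\kappa)/\kappa^2$. The optimal average dynamic regret is $\Delta/2$, where

$$\Delta=1-\frac4\kappa+\frac{3+2\ln\kappa}{\kappa^2}.$$

We compare this with two standard methods.

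*Repeated retraining* sets $\theta_{n+1}=\theta_n^*$. By (6), the inner products of consecutive policies follow the map $t\mapsto e^{-\kappa^2(1-t)}$ up to $o(1)$. By Theorem 5.4(a), they stay away from $1$. They therefore approach the attracting fixed point $t_*<1$ of this map, and the tracking error approaches $2(1-t_*)$.

*Ridge regularization* adds $\frac{r-1}2\|\theta\|^2$ to the loss, which replaces $B$ by $B/r$. By (4), the regularized problem can be stabilized exactly when $r\ge\kappa$. Its stable policies have tracking error $(1-1/r)^2$ on the original problem.

| Method | Limiting tracking error | As $\kappa\downarrow1$ | At $\kappa=1.2$ |
|---|---|---|---|
| Repeated retraining | $2(1-t_*)$ | $8(\kappa-1)$ | $1.08$ |
| Smallest stabilizing ridge | $(1-1/\kappa)^2$ | $(\kappa-1)^2$ | $0.028$ |
| Incremental retraining (optimal) | $\Delta$ | $\frac23(\kappa-1)^3$ | $0.0032$ |

## VI. Discussion and Future Work

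The intuition of [12] is that instability appears when the optimum can outrun the policy. Under random alignment this becomes an exact criterion, provided speed is measured in mean square at a self-consistent norm. A learner with $o(d)$ iterations sees the averaged geometry (6), and the most sensitive direction plays no separate role.

When (4) fails, a stable policy still exists, but no learner approaches one in $o(d)$ iterations. This covers any form of data aggregation or adaptive regularization. It also covers finite samples, since these can be simulated from $U\theta_n$. The linear range in Theorem 5.4(a) has the right order for the learners it allows: one that knows $f$ and observes $U\theta_n$ can recover $U$ in $d$ iterations.

The results have three main limits.

- Random alignment removes any systematic relation between the direction in which the policy moves and the direction in which its optimum responds. A particular alignment, including $U=I$, may behave differently.
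- When $\alpha<\gamma$, the threshold and the tracking error are exact, but the regret is determined only within the factor $\gamma/\alpha$. In that case (1) averages parameters and differs from aggregating losses.
- We have not determined the regret of follow-the-leader above the threshold.

It would be interesting to find the analogue of (3) when the learner can differentiate through the dynamics. This gives access to $U^\top$, so the proof of (7) no longer applies.
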